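\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\CW{\mathcal{W}}

\title{Exact Kantorovich-Wasserstein formulations of almost linear size for separable Monge costs and smooth nondegenerate costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auricchio, Bassetti, Gualandi and Veneroni showed that optimal transport between $d$-dimensional histograms with $n$ bins, under a separable cost, is a flow problem with $dn^{1+1/d}$ arcs. We give an exact linear program with $n^{1+o(1)}$ variables and constraints when the one-dimensional costs are arbitrary Monge matrices whose nonzero mixed differences have polynomially bounded ratios. In every fixed dimension, we obtain the same exponent without separability, for all smooth costs with invertible mixed Hessian. The exponent $1$ is optimal, and flow networks cannot reach it: in the worst case they need $n^{1+1/d}$ arcs for the first class of costs and $n^2$ arcs for the second.
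\end{abstract}

\section{Introduction}

Kantorovich-Wasserstein distances are a standard way to compare images and histograms in Computer Vision, Statistics and Machine Learning \cite{PC}. Their main drawback is size: for two histograms with $n$ bins, the defining linear program has $n^2$ variables.

Entropic regularization \cite{Cuturi} deals with this by giving up exactness. Adaptive methods \cite{Schmitzer} solve a sequence of sparse programs that depend on the two histograms. A third option is to find a single small linear program that depends only on the ground cost and is exact for all histograms. Such a program can also be inserted into a larger one in which the histograms are unknown, as in barycenter problems.

In this paper, we construct such programs on a grid with $n=N^d$ bins. For sums of one-dimensional Monge costs their size is
\[
\beta\, d\, n\, 2^{O((\log N)^{2/3})},
\]
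where $\beta$ counts the binary orders of magnitude of the mixed differences. For integer costs, $\beta$ is at most the bit length plus a constant. The costs need no formula and no translation invariance, so each of them has $N^2$ free parameters. For smooth costs with invertible mixed Hessian, separable or not, the size is $O(n^{1+\varepsilon})$ for every $\varepsilon>0$.

Small exact networks were found for the $\ell_1$ cost in \cite{LO}, for truncated costs in \cite{PW}, and for the $\ell_\infty$ cost in \cite{BGV}. The closest work is that of Auricchio et al.\ \cite{ABGV}, whose $(d+1)$-partite network treats every separable cost with $dn^{1+1/d}$ arcs. It also underlies the recent exact algorithm of Jacobs and Phillips \cite{JP}. We know of no earlier exponent below $1+1/d$ for general separable Monge costs, or below $2$ for general smooth nondegenerate costs. For very symmetric costs, such as the quadratic one on a uniform grid, simpler tools like the sorting networks of \cite{Goemans} are available, and we do not claim that our subpolynomial factor is the best there.

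We borrow several ideas. Indexing a monotone set by $x+y$ goes back to Minty \cite{Minty}. Letting well-separated parts of a polytope share inequalities is the method of \cite{Shitov,KSZ}. The colouring in Lemma~\ref{corner} is due to Behrend \cite{Behrend} and to Chandra, Furst and Lipton \cite{CFL}. We use it to read many entries of a cost table at once, in the way induced matchings are used to share a communication channel \cite{AMS}.

Section 2 fixes the notation. Section 3 gives the construction and our main results, Theorems~\ref{monge} and~\ref{smooth}. Section 4 compares them with flow formulations, and Section 5 lists what remains open. The more technical proofs are in the Additional Material.

\section{Discrete Optimal Transport and Exact Formulations}

Let $c:X\times Y\to\mathbb R$ be a cost on two finite sets. For nonnegative vectors $\mu,\nu$ of equal mass, let $\Pi(\mu,\nu)$ be the set of nonnegative measures on $X\times Y$ with these marginals. By duality,
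\[
\CW_c(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi
=\max\Big\{\int f\,d\mu+\int g\,d\nu:\ f(x)+g(y)\le c(x,y)\Big\}.
\]

An \emph{exact formulation} of $c$ is a linear objective and a system of homogeneous linear constraints in $(\mu,\nu,z)$, with coefficients depending only on $c$. The system must have a solution $z$ precisely when $\mu,\nu$ are nonnegative of equal mass, and the minimum over $z$ must then be $\CW_c(\mu,\nu)$. Its \emph{size} is the number of variables $z$ plus the number of constraints. There are at least $|X|+|Y|$ constraints, since otherwise some nonzero $(\mu,\nu,0)$ and its negative would both be feasible.

We use three elementary operations. Adding $f(x)+g(y)$ to $c$ only adds a linear term to the objective. A formulation restricts to subsets of $X$ and $Y$ by setting masses to zero. Finally, suppose that $X\times Y$ is covered by rectangles. Then $\CW_c$ is the minimum, over all splittings of $(\mu,\nu)$ among the rectangles, of the sum of their transport costs. Hence the sizes for the rectangles add up, within a constant factor.

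The \emph{mixed difference} of two pairs $p=(a,b)$ and $p'=(a',b')$ is
\[
\delta(p,p')=c(a,b)+c(a',b')-c(a,b')-c(a',b).
\]
If $\delta(p,p')>0$, no optimal plan charges both pairs, because exchanging their destinations would lower the cost.

A matrix $\Delta$ indexed by $\{0,\dots,N-1\}^2$ is \emph{Monge} if
\[
w(a,b):=\Delta(a,b+1)+\Delta(a+1,b)-\Delta(a,b)-\Delta(a+1,b+1)\ge0
\]
for all $a,b<N-1$. The north-west corner plan, which depends only on $\mu$ and $\nu$, is optimal for every Monge matrix \cite{Hoffman}. Let $\beta(\Delta)$ be the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain an entry of $w$. If $\Delta$ has integer entries of absolute value at most $C$, then $\beta(\Delta)\le\log C+3$. Logarithms are in base $2$.

Let $G=\{0,\dots,N-1\}^d$ with $N\ge2$, and let $n=N^d$. A cost on $G\times G$ is \emph{separable} if $c(x,y)=\sum_i\Delta_i(x_i,y_i)$. For such costs, the theorem of \cite{ABGV} can be written as
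\begin{equation}\label{lines}
\CW_c(\mu,\nu)=\min_{\mu^0=\mu,\ \mu^1,\dots,\ \mu^d=\nu}\ \sum_{i=1}^d\sum_{\ell}\CW_{\Delta_i}(\mu^{i-1}|_\ell,\mu^i|_\ell).
\end{equation}
Here $\ell$ runs over the $N^{d-1}$ grid lines in direction $i$, and the nonnegative histograms $\mu^{i-1}$ and $\mu^i$ must have equal mass on each of them.

\section{Formulation on Digit Networks}

We first give the construction for a cost on words, and then apply it to grids. The example to keep in mind is one Monge matrix, with its indices written in base $K$, most significant digit first.

\paragraph{Blocks.}
Fix integers $K\ge2$ and $L\ge1$. Let $D=\{0,\dots,K-1\}$, and let $c$ be a cost on $D^L\times D^L$. Fix a map $\sigma:D\times D\to D$ that is bijective in each argument. For a pair $p=(a,b)$, put $s_j=\sigma(a_j,b_j)$.

The \emph{block} $P_j(p)$ of level $j$ consists of the pairs that share with $p$ the first $j$ digits of both words. The blocks form a tree, whose root has level $0$. We count a block among its own ancestors. A block $P$ of level $j$ is determined by $a_1,\dots,a_j$ and its \emph{trace} $s(P)=(s_1,\dots,s_j)$.

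Two blocks of the same level \emph{cross} if they have ancestors that are distinct siblings with equal trace. In particular, distinct blocks with equal trace cross. In the example, $\sigma$ is addition modulo $K$, and siblings with equal trace and equal carry lie on one antidiagonal. A monotone plan uses at most one of them, which is why they can share variables.

The \emph{key} of a block of level $j$ is the following list of integers, which is empty for the root:
\[
\kappa(P)=(s_1,\ a_1+s_2,\ \dots,\ a_{j-1}+s_j,\ a_j).
\]
The trace and the key together determine the block. The next two lemmas are proved in the Additional Material.

\begin{lemma}\label{corner}
There is a map $\varphi$ on $D\times D$ with $2^{O(\sqrt{\log K})}$ values such that $\varphi(a,s)=\varphi(a',s)=\varphi(a',s')$ and $a+s=a'+s'$ imply $a=a'$.
\end{lemma}

The \emph{signature} of a block of level $j$ is the list of the values $\varphi(a_{i-1},s_i)$, for $2\le i\le j$.

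\begin{lemma}\label{isolation}
Let $P,P',P''$ have the same level and signature. If $s(P')=s(P)$ and $\kappa(P'')=\kappa(P)$, then either $P'$ and $P''$ cross, or $P=P'=P''$.
\end{lemma}

\paragraph{Splitting the cost.}
Let $a^{(j)}$ be the word $a$ with all digits after the $j$-th replaced by zero. Define
\begin{align*}
c_j(a,b)&=\delta\big((a,b),(a^{(j)},b^{(j)})\big),\\
E^1_j(a,b)&=\delta\big((a,b^{(j)}),(a^{(j-1)},b^{(j-1)})\big),\\
E^2_j(a,b)&=\delta\big((a^{(j)},b),(a^{(j-1)},b^{(j)})\big).
\end{align*}
After subtracting a function of $a$ and a function of $b$, we may assume $c=c_0$. Expanding the definitions gives $c_{j-1}-c_j=E_j^1+E_j^2$, so
\begin{equation}\label{telescope}
\sum_{j=1}^h(E^1_j+E^2_j)=c-c_h,\qquad c_L=0.
\end{equation}
For $e=1,2$, the term $E_j^e(p)$ depends only on $P_{j-1}(p)$ and on the \emph{tail} $u_j^e$, where
\[
u_j^1=(b_j,a_j,\dots,a_L),\qquad u_j^2=(a_j,b_j,\dots,b_L).
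\]

\paragraph{Colours and tables.}
Suppose that each block $P$ has one of $R$ colours and a \emph{scale} $B(P)\ge0$. The scale must depend only on the level and the colour, and must not increase from parent to child. The \emph{type} of a block consists of its signature and the list of the colours of its ancestors.

Fix the type $\chi$ of some block of level $L$. A block is \emph{proper} if its type agrees with $\chi$ up to its level. The proper blocks of level $j$ have a common scale $B_j$, and $B_0\ge\dots\ge B_L$. We define the penalty
\[
F_j(p)=B_{j-1}\,\mathbf 1[P_j(p)\text{ is not proper}].
\]

A \emph{table} of index $(e,j)$ is a function $T(P,u)$ of a proper block $P$ of level $j-1$ and a tail $u=u_j^e$, with $\|T\|_\infty\le B_{j-1}$. We use two kinds of tables.
\begin{itemize}
\item $T$ is \emph{local} if it depends only on $s(P)$, on $u$, and on the digits $a_i$, $i\in I$, for a set $I$ of at most $m$ levels. We extend it by zero to those values of these arguments that come from no proper block.
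\item $T$ is \emph{light} if, for every proper block of level $h\le j-1$, the number $\tau$ of distinct traces of its proper sub-blocks of level $j-1$ satisfies $\tau\|T\|_\infty\le2B_h$.
\end{itemize}
Given integers $m\ge0$ and $Q\ge1$, set
\[
\Gamma_j=L(30Q)^{L-j},\qquad \Lambda=\Gamma_0.
\]
Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $|\delta(p,p')|\le B(P)$ for every block $P$ and all $p,p'\in P$.
\item[(H2)] If $P,P'$ are distinct siblings with equal trace and colour, then $\delta(p,p')\ge\Lambda B(P)$ for all $p\in P$, $p'\in P'$.
\item[(H3)] For all $\chi,e,j$, on the pairs with $P_{j-1}$ proper, each of $E_j^e$ and $F_j$ is a sum of at most $Q$ local or light tables of index $(e,j)$.
\end{itemize}

\paragraph{The linear program.}
For each type $\chi$ we define a program $(\mathrm P_\chi)$. We state it with measures on pairs as unknowns, and encode these measures compactly afterwards. The \emph{profile} of a measure at level $h$ is its image under
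\[
t_h(p)=(s_1,\dots,s_h,a_h).
\]

There are two main nonnegative measures, $\pi^1$ and $\pi^2$. The first marginal of $\pi^1$ is $\mu$, the second marginal of $\pi^2$ is $\nu$, and the two measures have equal profiles at every level.

Each table $T$ in (H3), of index $(e,j)$, has its own nonnegative measure $\rho$. We require $\rho$ and $\pi^e$ to have equal profiles at the levels $h<j$. We also require them to have the same image $\xi$ under $p\mapsto(s(P_{j-1}),u_j^e)$. If $T$ is local, its \emph{value} is $v_T=\int T\,d\rho$.

Otherwise $T$ is light. In this case $\rho$ must be supported on pairs for which the signature of $P_{j-1}$ agrees with $\chi$. Let $\eta$ be the image of $\rho$ under $p\mapsto(\kappa(P_{j-1}),u_j^e)$, and let $H=\|T\|_\infty$. The value of $T$ is $v_T=\sum_{s,u}z(s,u)$, where the new variables satisfy
\begin{align}
z(s,u)&\ge-H\xi(s,u),\label{z1}\\
z(s,u)&\ge H\xi(s,u)-\sum_{P\text{ proper},\ s(P)=s}\big(H-T(P,u)\big)\,\eta(\kappa(P),u).\label{z2}
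\end{align}

The objective of $(\mathrm P_\chi)$ is the weighted sum of the values $v_T$. The tables of $E_j^e$ have weight $1$, and those of $F_j$ have weight $\Gamma_j$, for both $e=1$ and $e=2$. The full program writes $\mu=\sum_\chi\mu_\chi$ and $\nu=\sum_\chi\nu_\chi$, imposes $(\mathrm P_\chi)$ on $(\mu_\chi,\nu_\chi)$, and minimizes the sum of the objectives.

\begin{theorem}\label{general}
Under \textup{(H1)--(H3)}, the cost $c$ has an exact formulation of size at most
\[
Q\,K^{L+m+3}\big(R\,2^{O(\sqrt{\log K})}\big)^L.
\]
\end{theorem}

\begin{proof}
\emph{Size.} We replace each measure by a flow on a layered network, with parallel arcs allowed.

For $\pi^1$, layer $h$ has nodes $(s_1,\dots,s_h,a_{h+1},\dots,a_L)$, and step $h$ chooses $b_h$. The paths through the network correspond bijectively to pairs. The first node is $a$, and the arc used at step $h$ determines $t_h$, $s(P_{h-1})$ and $u_h^1$. The network for $\pi^2$ is symmetric.

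For $\rho$, only the image on the couples $(P_{j-1},u)$ matters. A path starts at $(s_1,\dots,s_{j-1},u)$ and chooses $a_{j-1},\dots,a_1$, in this order. For a local table, a node records the starting node and the chosen digits with index in $I$. For a light table, the node reached after choosing $a_h$ is
\[
(s_1,\dots,s_h,\ a_h+s_{h+1},\dots,a_{j-2}+s_{j-1},\ a_{j-1},\ u).
\]
In both cases the paths correspond bijectively to the couples $(P_{j-1},u)$. The arc that chooses $a_h$ determines $t_h$ and, if $h\le j-2$, the value $\varphi(a_h,s_{h+1})$. So the support condition is imposed by deleting arcs. The last node determines the entry of a local table, or the couple $(\kappa,u)$ for a light one.

Thus every quantity used in $(\mathrm P_\chi)$ is a linear function of the flows through nodes and arcs. Every nonnegative flow decomposes into paths, so this encoding does not change the program. There are $O(LQ)$ networks, each with at most $L$ steps and at most $2^LK^{L+m+3}$ arcs per step. The number of remaining variables and constraints is at most of the same order. There are at most $(R\,2^{O(\sqrt{\log K})})^L$ types, and this expression absorbs the factor $O(L^22^L)$.

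\emph{The minimum is at most $\CW_c$.} Split an optimal plan by type, as $\sum_\chi\pi_\chi$, and set all the measures in $(\mathrm P_\chi)$ equal to $\pi_\chi$. Take each $z(s,u)$ as small as possible. We claim that $v_T=\int T\,d\pi_\chi$ for every table.

This is clear if $T$ is local or zero. Otherwise $B_{j-1}>0$, so by (H2) no two blocks of level $j-1$ charged by $\pi_\chi$ cross. If $\xi(s,u)=0$, then $z(s,u)=0$. If $\xi(s,u)>0$, exactly one charged block $P'$ has trace $s$. By Lemma~\ref{isolation}, the sum in \eqref{z2} equals $(H-T(P',u))\xi(s,u)$. Hence $z(s,u)=T(P',u)\xi(s,u)$, which proves the claim. The penalties vanish on the support of $\pi_\chi$, so by \eqref{telescope} the objective is $\int c\,d\pi_\chi$.

\emph{The minimum is at least $\CW_c$.} Lemma~\ref{sound} in the Additional Material shows that each feasible solution of $(\mathrm P_\chi)$ has objective at least $\CW_c(\mu_\chi,\nu_\chi)$. These numbers sum to at least $\CW_c(\mu,\nu)$.
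\end{proof}

We can now prove the main result.

\begin{theorem}\label{monge}
Let $c(x,y)=\sum_{i=1}^d\Delta_i(x_i,y_i)$ on $G\times G$, where each $\Delta_i$ is a real Monge matrix, and let $\beta=\max(1,\beta(\Delta_1),\dots,\beta(\Delta_d))$. Then $c$ has an exact formulation of size
\[
\beta\,d\,n\,2^{O((\log N)^{2/3})},
\]
with an absolute implied constant.
\end{theorem}

\begin{proof}
By \eqref{lines}, it suffices to treat $d=1$. Up to a function of $a$ and a function of $b$, the cost is
\[
c(a,b)=-\sum_{a'<a,\ b'<b}w(a',b').
\]
Split $w$ into at most $\beta$ matrices according to the dyadic interval of each entry. The same plan is optimal for all the resulting Monge costs, so $\CW_c$ is the sum of their transport costs. After rescaling, we may therefore assume that $w$ has entries in $\{0\}\cup[1,2)$.

Take $L=\lceil(\log N)^{1/3}\rceil$ and $K=\lceil N^{1/L}\rceil$. Extend $w$ by zero to all indices below $K^L$, and write the indices in base $K$. Let $\sigma$ be addition modulo $K$. We write $w(\cdot)$ for the sum of $w$ over a set. For $a<a'$ and $b'<b$,
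\begin{equation}\label{rect}
\delta\big((a,b),(a',b')\big)=w\big([a,a')\times[b',b)\big).
\end{equation}
Let $B(P)$ be the least power of two that is at least $w(P)$, or zero if $w(P)=0$. It takes $O(\log N)$ values, and $w(P)\le B(P)\le2w(P)$. Equation \eqref{rect} gives (H1).

Group the children of each block by their scale and by the integer $a_j+b_j$, and order each group by $a_j$. The colour of a child consists of its scale, the carry $\mathbf 1[a_j+b_j\ge K]$, and its rank in the group modulo $2\Lambda+1$. Two distinct siblings $P,P'$ with equal trace and colour belong to one group, and at least $2\Lambda$ members of the group lie between them. Each of these has weight at least $B(P)/2$ and is contained in the rectangle in \eqref{rect}. This gives (H2).

If a proper block of level $h$ contains $\tau$ proper blocks of level $j-1$, adding their weights gives $\tau B_{j-1}\le2B_h$. So every table is light. By (H1), $E_j^e$ is a table, and so is $F_j$. Hence (H3) holds with $Q=1$ and $m=0$.

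Finally, $R=O(\Lambda\log N)=2^{O(L)}$, $\log K=O(L^2)$ and $K^L\le2^LN$. Theorem~\ref{general} gives size $N2^{O(L^2)}$.
\end{proof}

\paragraph{Non-convex costs and non-uniform bins.}
The Monge property is only needed piecewise. This covers, for example, concave and truncated convex costs along each axis.

\begin{corollary}
Let $c$ be separable, with each $\Delta_i$ an integer matrix whose entries have absolute value at most $C\ge2$. Suppose that each $\Delta_i$ has the form $h(\bar x_a-\bar y_b)$, where $\bar x,\bar y$ are increasing sequences and $h$ is convex or concave on each of $q$ intervals that partition $\mathbb R$. Then $c$ has an exact formulation of size $q\,d\,n\,2^{O((\log N)^{2/3})}\log C$.
\end{corollary}

\begin{proof}
Again take $d=1$. Subdivide the index square dyadically, and stop at a square when all its differences $\bar x_a-\bar y_b$ lie in one of the intervals. Among the squares of side $M$ on one antidiagonal, at most one has differences on both sides of a given breakpoint. So $O(qN/M)$ squares of side $M$ are subdivided, and the sides of the final squares sum to $O(qN\log N)$.

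On each final square the cost is Monge, after reversing the columns in the concave case. Squares cut by the boundary are completed by repeating a row or a column. Apply Theorem~\ref{monge} to each square and add the sizes.
\end{proof}

\paragraph{Non-separable costs.}
Theorem~\ref{general} can also be applied to a whole grid, with vectors as digits. This avoids \eqref{lines} altogether.

\begin{theorem}\label{smooth}
Let $\psi$ be $C^\infty$ near $[0,1]^d\times[0,1]^d$, with $\det D^2_{xy}\psi\ne0$ on this set. For every $\varepsilon>0$, the cost $\psi(x/N,y/N)$ on $G\times G$ has an exact formulation of size $O_{\psi,d,\varepsilon}(n^{1+\varepsilon})$.
\end{theorem}

The proof is in the Additional Material. Examples include every positive definite quadratic form in $x-y$, and more generally every smooth function of $x-y$ with invertible Hessian.

\section{Comparison with Flow Formulations}

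A \emph{flow formulation} is a directed graph with real arc costs and no negative cycle, with a source for each $x$ and a sink for each $y$. For all supplies $\mu$ and demands $\nu$, its uncapacitated minimum cost flow must have value $\CW_c(\mu,\nu)$. We allow any depth and any number of auxiliary nodes.

\begin{theorem}\label{flows}
\textup{(a)} For all $N$ and $d$, there is a cost as in Theorem~\ref{monge}, with $\beta\le2$, for which every flow formulation has at least $n^{1+1/d}$ arcs.

\textup{(b)} For every $d$, there is a function $\psi$ as in Theorem~\ref{smooth} for which, for all $N$, every flow formulation has at least $n^2$ arcs.
\end{theorem}

\begin{proof}
Taking Dirac masses shows that a shortest path from source $x$ to sink $y$ has length $c(x,y)$. Also, $k$ paths whose lengths are linearly independent over $\mathbb Q$ use at least $k$ arcs in total, since the lengths lie in the rational span of the costs of those arcs.

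(a) Add numbers in $(0,1/4)$ to the entries $(a-b)^2$, so that the resulting matrix $\Delta_1$ has rationally independent entries. Its matrix $w$ has entries in $(3/2,5/2)$. Put $\Delta_i(a,b)=N^2(a-b)^2$ for $i\ge2$.

For each grid line in the first direction, choose shortest paths for the $N^2$ pairs on that line. They use at least $N^2$ arcs, and each has length below $N^2$. Suppose that paths of two different lines shared a node. Exchanging their final parts would give two walks between different lines, of total length below $2N^2$. But each such walk costs at least $N^2$. So the $N^{d-1}$ lines use disjoint sets of arcs.

(b) A nontrivial rational relation among the values of $\psi$ at rational points defines a closed hyperplane in $C^\infty([0,1]^{2d})$. There are countably many such relations. By Baire's theorem, these hyperplanes do not cover the nonempty open set of functions with invertible mixed Hessian. For a function outside them, all $n^2$ path lengths are rationally independent.
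\end{proof}

Table~\ref{sizes} summarizes the bounds. In particular, the network of \cite{ABGV} is optimal among flow formulations up to the factor $d$, even for Monge costs.

\begin{table}[h]
\centering
\caption{Worst-case sizes of exact formulations, for fixed $d$.}\label{sizes}
\begin{tabular}{lccc}
\toprule
Cost & Known network & Any network & This paper\\
\midrule
Separable Monge, $\beta=N^{o(1)}$ & $dn^{1+1/d}$ & $\ge n^{1+1/d}$ & $n^{1+o(1)}$\\
Smooth, $\det D^2_{xy}\psi\ne0$ & $n^2$ & $\ge n^2$ & $n^{1+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Nonzero coefficients.}
The constraints \eqref{z2} can be dense, so our bounds on size are not bounds on the number of nonzero coefficients. For $d\ge2$ and $\beta=N^{o(1)}$, a variant of the program in Theorem~\ref{monge} improves on \cite{ABGV} in this measure too.

All lines in one direction share one constraint matrix $A$, of order $N^{1+o(1)}$. Their constraints are therefore conditions on the entries of a product $AZ$, where $Z$ has $N^{d-1}$ columns. With $A$ fixed, fast matrix multiplication is a linear circuit for $AZ$ with $N^{d-2+\omega+o(1)}$ gates, where $\omega<2.38$ \cite{CW}. Introduce one variable and one equation per gate. The resulting exact formulation has $O(dn^{1+0.38/d})$ variables, constraints and nonzero coefficients.

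\section{Conclusions}

We have shown that optimal transport on a grid has exact formulations of almost linear size for two large classes of costs. On both classes, flow networks are polynomially larger in the worst case.

These results concern the size of formulations. Our programs are not flow problems, their constants are large, and we claim no gain in running time. Theorem~\ref{monge} does not cover separable costs without Monge structure. We also do not know whether its factor $\beta$ can be removed, or whether its subpolynomial factor can be made polylogarithmic.

\begin{thebibliography}{99}
\bibitem{AMS} N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \emph{J. Eur. Math. Soc.} 15, 2013.
\bibitem{ABGV} G. Auricchio, F. Bassetti, S. Gualandi, M. Veneroni. Computing Kantorovich-Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. \emph{NeurIPS}, 2018. arXiv:1805.07416.
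\bibitem{BGV} F. Bassetti, S. Gualandi, M. Veneroni. On the computation of Kantorovich-Wasserstein distances between two-dimensional histograms by uncapacitated minimum cost flows. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{Behrend} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32, 1946.
\bibitem{CFL} A. Chandra, M. Furst, R. Lipton. Multi-party protocols. \emph{STOC}, 1983.
\bibitem{CW} D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.} 9, 1990.
\bibitem{Cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem{Goemans} M. Goemans. Smallest compact formulation for the permutahedron. \emph{Math. Program.} 153, 2015.
\bibitem{Hoffman} A. J. Hoffman. On simple linear programming problems. \emph{Proc. Sympos. Pure Math.} 7, 1963.
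\bibitem{JP} P. M. Jacobs, J. M. Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.
\bibitem{KSZ} M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836.
\bibitem{LO} H. Ling, K. Okada. An efficient Earth Mover's Distance algorithm for robust histogram comparison. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 29, 2007.
\bibitem{Minty} G. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{PW} O. Pele, M. Werman. Fast and robust Earth Mover's Distances. \emph{ICCV}, 2009.
\bibitem{PC} G. Peyr\'e, M. Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.} 11, 2019.
\bibitem{Schmitzer} B. Schmitzer. A sparse multi-scale algorithm for dense optimal transport. arXiv:1510.05466.
\bibitem{Shitov} Y. Shitov. Sublinear extensions of polygons. arXiv:1412.0728.
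\end{thebibliography}

\section*{Additional Material}

\begin{proof}[Proof of Lemma~\ref{corner}]
Let $k=\lceil\sqrt{\log(3K)}\rceil$ and $q=2^k$. Write $a+2s$ in base $2q$, with $k$ digits. Let $\varphi(a,s)$ record which digits are at least $q$, and the sum of the squares of the digits. There are $2^{O(k)}$ values.

Under the hypotheses, $a'+2s$, $a+2s$ and $a'+2s'$ form an arithmetic progression with difference $a-a'$. Let $v,v',v''$ be their digit vectors. Then $\sum_i(v_i+v_i''-2v_i')(2q)^i=0$. In each position the three digits lie in the same half of $[0,2q)$, so $|v_i+v_i''-2v_i'|<2q$. It follows that $v+v''=2v'$. The three vectors have equal Euclidean norms, so they coincide, and $a=a'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{isolation}]
Let the level be $j\ge1$, and assume that $P'$ and $P''$ do not cross. Suppose that the three blocks have the same ancestor at level $h-1$ and that $s_h''=s_h$. This holds for $h=1$, by the first entry of the key. Since $s_h'=s_h''$ and the blocks do not cross, we have $a_h'=a_h''$.

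If $h<j$, the keys give $a_h+s_{h+1}=a_h'+s_{h+1}''$, and the signatures give
\[
\varphi(a_h,s_{h+1})=\varphi(a_h',s_{h+1})=\varphi(a_h',s_{h+1}'').
\]
By Lemma~\ref{corner}, $a_h'=a_h$, and hence $s_{h+1}''=s_{h+1}$. So the assumption passes from $h$ to $h+1$. For $h=j$, the last entry of the key gives $a_j''=a_j$, and the three blocks are equal.
\end{proof}

The next lemma completes the proof of Theorem~\ref{general}. A feasible solution may charge crossing blocks, and then the tables are read incorrectly. We show that what it saves in this way at one level has already been paid at the coarser levels.

\begin{lemma}\label{sound}
Under \textup{(H1)--(H3)}, every feasible solution of $(\mathrm P_\chi)$ with marginals $\mu,\nu$ has objective at least $\CW_c(\mu,\nu)$.
\end{lemma}

\begin{proof}
The masses of $\mu$ and $\nu$ agree, because $\pi^1$ and $\pi^2$ have equal profiles. Take optimal dual potentials $f,g$, and let $r(a,b)=c(a,b)-f(a)-g(b)\ge0$.

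\emph{Step 1: good blocks.} Call the root \emph{good}. Call a block $P$ of level $j\ge1$ good if its parent is good, $P$ is proper, and $\min_Pr<\Lambda B_j/2$. All other blocks are \emph{bad}. Since $r(p)+r(p')\ge\delta(p,p')$, hypothesis (H2) shows that good blocks never cross. In particular, each trace belongs to at most one good block.

Let $\theta_h$ be the mass that the common profile at level $h$ gives to the values of $t_h$ attained on no good block of level $h$. Put
\[
\Theta_j=\sum_{h=1}^j\theta_h,\qquad V_j=\sum_{h=1}^jB_h\theta_h.
\]
Then $V_j\ge B_j\Theta_j$ and $\Theta_0=V_0=0$.

A value of $t_h$ is attained on at most one block of level $h$ with a good parent, since it determines the trace of the parent and the digits $a_h,b_h$. So if the first bad block of $p$ has level $h$, then $t_h(p)$ is attained on no good block of that level. Such pairs therefore have mass at most $\theta_h$ under $\pi^1$, under $\pi^2$, and under every $\rho$ whose profile at level $h$ is prescribed.

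\emph{Step 2: the error in one table.} We claim that every table $T$ of index $(e,j)$ satisfies
\begin{equation}\label{table}
v_T\ge\int_{\{P_{j-1}\text{ good}\}}T\,d\pi^e-5V_{j-1}.
\end{equation}
Let $H=\|T\|_\infty\le B_{j-1}$. Put $T^*(s,u)=T(P',u)$ if $s$ is the trace of a good block $P'$, and $T^*(s,u)=-H$ otherwise. The pairs with $P_{j-1}$ bad have mass at most $\Theta_{j-1}$, so
\[
\int T^*\,d\xi\ge\int_{\{P_{j-1}\text{ good}\}}T\,d\pi^e-V_{j-1}.
\]
It remains to show that $v_T\ge\int T^*\,d\xi-4V_{j-1}$. For a local table this holds because $|T-T^*|\le2H$, and $T=T^*$ outside a set of $\rho$-mass at most $\Theta_{j-1}$.

Let $T$ be light. If $s$ is the trace of no good block, \eqref{z1} says that $z(s,u)\ge T^*(s,u)\xi(s,u)$. Now let $s=s(P')$ with $P'$ good, and split the sum in \eqref{z2} according to the block $P''$ that carries the mass of $\rho$. By Lemma~\ref{isolation}, the only good block that contributes is $P'$ itself, through the term $P=P'$. It contributes at most $(H-T(P',u))\xi(s,u)$. Thus
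\[
v_T\ge\int T^*\,d\xi-J,
\]
where $J$ is the total contribution of bad blocks $P''$ to the sums indexed by traces of good blocks.

Consider a unit of $\rho$-mass on $(P'',u)$, where the first bad ancestor of $P''$ has level $h$. If it contributes to the sum for a good block $P'$, then $P'$ and $P''$ cross, by Lemma~\ref{isolation}. Their ancestors cannot first differ before level $h$, since good blocks do not cross. They do differ at level $h$, where one is good and the other is bad. So $P'$ lies in the unique good block of level $h$ that has the same trace as the ancestor of $P''$.

Since $T$ is light, the number $\tau$ of such blocks $P'$ satisfies $\tau H\le2B_h$. For each of them, the unit of mass appears in at most one term, because $P$ is determined by its trace and key. The coefficient of that term is at most $2H$. Hence $J\le\sum_{h<j}4B_h\theta_h=4V_{j-1}$, which proves \eqref{table}.

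\emph{Step 3: gluing $\pi^1$ and $\pi^2$.} Working from the leaves of the tree to the root, match as much of the remaining mass of $\pi^1$ and $\pi^2$ as possible inside each block. This gives a coupling $\gamma$ of the two measures such that
\[
\gamma(P\times P)=\min(\pi^1(P),\pi^2(P))\qquad\text{for every block }P.
\]
We claim that
\begin{equation}\label{split}
\gamma\{(p^1,p^2):P_j(p^1)\ne P_j(p^2)\}\le2\Theta_{j-1}.
\end{equation}
For a value $t$ of $t_j$, let $M_t$ be its mass in the profile. Let $M_t^e$ be the $\pi^e$-mass of the pairs with $t_j=t$ and $P_{j-1}$ bad. If $t$ is attained on a block $P$ with a good parent, then $\pi^e(P)=M_t-M_t^e$ by Step 1, so $\gamma(P\times P)\ge M_t-M_t^1-M_t^2$. If there is no such block, the last expression is nonpositive. Summing over $t$ gives \eqref{split}.

For a couple $(p^1,p^2)$, let $p=(a,b)$ consist of the first word of $p^1$ and the second word of $p^2$. Under $\gamma$, the pair $p$ has marginals $\mu$ and $\nu$. Define
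\[
\Phi=\sum_{e=1}^2\ \sum_{j:\,P_{j-1}(p^e)\text{ good}}(E_j^e+\Gamma_jF_j)(p^e)-f(a)-g(b).
\]
By (H3) and \eqref{table},
\begin{equation}\label{objective}
\text{objective}-\CW_c(\mu,\nu)\ge\int\Phi\,d\gamma-\sum_{j=1}^L10Q(1+\Gamma_j)V_{j-1}.
\end{equation}

\emph{Step 4: the contribution of one couple.} Whenever $P_j(p^1)=P_j(p^2)$, this block contains $p$, and $E_j^e(p^e)=E_j^e(p)$ for both $e$. Let $h$ be the first level at which the two blocks differ, or coincide and are bad. If there is no such level, then $\Phi=r(p)\ge0$ by \eqref{telescope}. Otherwise there are two cases.

Suppose first that the blocks differ at level $h$. The terms with $j<h$ sum to $c(p)-c_{h-1}(p)$, which is at least $c(p)-B_{h-1}$ by (H1). Each of the at most $2L$ other terms is at least $-B_{h-1}$. Thus $\Phi\ge-3LB_{h-1}$. By \eqref{split}, these couples contribute at least $-6LV_{h-1}$ to the integral.

Suppose next that the common block of level $h$ is bad. The terms present are exactly those with $j\le h$, so
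\[
\Phi=r(p)-c_h(p)+2\Gamma_hF_h(p).
\]
If the block is not proper, (H1) for its parent gives $\Phi\ge(2\Gamma_h-1)B_{h-1}$. If it is proper, then $r(p)\ge\Lambda B_h/2$, and $\Phi\ge(\Lambda/2-1)B_h$. Either way, $\Phi\ge\Gamma_hB_h$.

Let $\alpha_h$ be the $\gamma$-mass of the couples in the second case at level $h$. We have shown that
\begin{equation}\label{gain}
\int\Phi\,d\gamma\ge\sum_{j=1}^L\big(\Gamma_jB_j\alpha_j-6LV_{j-1}\big).
\end{equation}

\emph{Step 5: summing over the levels.} The number $\theta_j$ is at most the mass of the couples with $P_j(p^1)$ bad. For such a couple, either $P_{j-1}(p^1)$ is bad, or the two blocks of level $j$ differ, or the couple is counted by $\alpha_j$. Therefore $\theta_j\le3\Theta_{j-1}+\alpha_j$, and
\[
B_j\alpha_j\ge V_j-4V_{j-1}.
\]
Since $\Gamma_j\ge L$, we also have
\[
4\Gamma_j+6L+10Q(1+\Gamma_j)\le30Q\Gamma_j=\Gamma_{j-1}.
\]
Combining these two inequalities with \eqref{objective} and \eqref{gain} gives
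\[
\text{objective}-\CW_c(\mu,\nu)\ge\sum_{j=1}^L(\Gamma_jV_j-\Gamma_{j-1}V_{j-1})=\Gamma_LV_L\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
Let $0<\varepsilon<1$, $m=\lceil(d+3)/\varepsilon\rceil$ and $L=\lceil(m+3)/\varepsilon\rceil$. Constants may depend on $\psi,d,\varepsilon$, and we may assume that $N$ is large. By Bertrand's postulate, there is a prime $k$ such that $k^L$ is within a constant factor of $N^{1-\varepsilon}$.

Cover $G$ by $O(n^\varepsilon)$ subcubes of side $k^L$, possibly overlapping. We treat each of the $O(n^{2\varepsilon})$ pairs of subcubes separately. For the pair with lower corners $x_0,y_0$, consider the rescaled cost
\[
c(a,b)=N^2\,\psi\Big(\frac{x_0+a}N,\frac{y_0+b}N\Big),\qquad a,b\in\{0,\dots,k^L-1\}^d.
\]
Write $a=\sum_{j=1}^Lk^{L-j}a_j$, with digits $a_j\in\{0,\dots,k-1\}^d$, and likewise for $b$. There are $K=k^d$ digits. To define keys and signatures, we identify them with $D$ in any fixed way.

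\emph{Hypotheses (H1) and (H2).} Let $A=D^2_{xy}\psi(x_0/N,y_0/N)$. Integrating along two segments gives
\[
\delta\big((a,b),(a',b')\big)=(a-a')^{\mathsf T}\bar A\,(b-b'),\qquad \bar A=A+O(N^{-\varepsilon}).
\]
By compactness, $A$ and $A^{-1}$ are uniformly bounded. Round the entries of a large constant multiple of $A^{-1}$ to integers. This gives a bounded integer matrix $S$ such that $v^{\mathsf T}\bar ASv\ge|v|^2$ for all $v$ and all these $\bar A$. Its determinant is nonzero and bounded, so $S$ is invertible modulo $k$. We may therefore take
\[
\sigma(a_j,b_j)=b_j-Sa_j\bmod k.
\]

Give every block of level $j$ the scale $B_j=Ck^{2(L-j)}$, where $C\ge1$ is a large constant. Then (H1) holds. Colour the block by the two vectors $\lfloor(b_j-Sa_j)/k\rfloor$ and $a_j\bmod\lambda$, for an integer $\lambda$ chosen below. There are $R=O(\lambda^d)$ colours.

For distinct siblings with equal trace and colour, put $v=a_j-a_j'$. Then $b_j-b_j'=Sv$ and $|v|\ge\lambda$. For pairs $p,p'$ in these two blocks,
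\[
\delta(p,p')=k^{2(L-j)}(v+O(1))^{\mathsf T}\bar A\,(Sv+O(1))\ge k^{2(L-j)}\big(|v|^2-O(|v|)\big).
\]
So (H2) holds once $\lambda$ is large in terms of $C\Lambda$.

\emph{Hypothesis (H3).} When $P_{j-1}$ is proper, whether $P_j$ is proper depends only on $a_j$, $b_j$ and, for $j\ge2$, on $a_{j-1}$. So $F_j$ is a local table.

The term $E_j^e$ is linear in $c$. Split $c$ into its Taylor polynomial of degree $m$ at the origin and a remainder. The remainder is $O(N^{2-\varepsilon(m+1)})$, so its contribution to $E_j^e$ is at most $N^{-d}$ in absolute value. There are at most $K^L\le N^d$ traces, and all scales are at least $1$. This contribution is therefore a light table.

A monomial of degree $i$ in the Taylor polynomial has coefficient $O(N^{2-i})$. Write it as $M(a)M'(b)$. Up to this coefficient, its contributions to $E_j^1$ and $E_j^2$ are, respectively,
\begin{gather*}
\big(M(a)-M(a^{(j-1)})\big)\big(M'(b^{(j)})-M'(b^{(j-1)})\big),\\
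\big(M(a^{(j)})-M(a^{(j-1)})\big)\big(M'(b)-M'(b^{(j)})\big).
\end{gather*}
Expand these expressions in the digits. We obtain $O(1)$ products of $i\le m$ factors, each factor being a coordinate of some $k^{L-h}a_h$ or $k^{L-h}b_h$. Every product that does not cancel has one factor from $a$ and one from $b$ with $h\ge j$. These two factors are at most $k^{L-j+1}$, and the others are at most $N$. Including its coefficient, the product is therefore $O(k^{2(L-j+1)})$, which is at most $B_{j-1}$ for large $C$.

The digits of level $h\ge j$ that occur in such a product belong to the tail $u_j^e$. For $h<j$, the digit $b_h$ is a function of $a_h$ and $s_h$. Each product is thus a local table. So (H3) holds with a constant $Q$.

\emph{Size.} Neither $C$ nor $Q$ depends on $\lambda$, so we can now fix $\lambda$, and $R=O(1)$. By Theorem~\ref{general}, the total size is
\[
O(n^{2\varepsilon})\,K^{L+m+3+o(1)}\le n^{2\varepsilon+(1-\varepsilon)(1+\varepsilon)+o(1)}=O(n^{1+2\varepsilon}).
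\]
Replacing $\varepsilon$ by $\varepsilon/2$ gives the theorem.
\end{proof}

\end{document}
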